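\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}

\newcommand{\IoU}{\mathrm{IoU}}
\newcommand{\mIoU}{\mathrm{mIoU}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}

\title{Mean Intersection over Union is not submodular\\ in any encoding of three or more classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neither the Intersection over Union (IoU) nor its opposite is a submodular function of the prediction \cite{KE}, but the opposite becomes submodular when the prediction is encoded by its errors \cite{YB,reply}. We compute the exact distance of both functions to submodularity. We then prove that the repair stops at two classes. With $C\geq3$ classes, neither the mean IoU nor its opposite is submodular, for any ground truth and any lattice order on the labels of each pixel. With many classes and a dominant background, no submodular function approximates them much better than a constant does. The Lov\'asz-Softmax loss \cite{LS} differs from the convex closure of the mean IoU loss, in the worst case by a factor $C/4+O(1)$ and by an additive term $1-2/\sqrt C+O(1/C)$. This closure is NP-hard to approximate within any additive error below $1/2$.
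\end{abstract}

\noindent\textbf{Keywords:} Intersection over Union $\cdot$ Jaccard index $\cdot$ Submodular $\cdot$ Lattice $\cdot$ Lov\'asz-Softmax $\cdot$ Convex closure

\section{Definitions}

The set of pixels is $V=\{1,\dots,m\}$ and the set of labels is $\{1,\dots,C\}$, with $C\geq2$. A \emph{labeling} $\sigma$ gives a label $\sigma_i$ to each pixel $i$. We write $[P]$ for the indicator of a statement $P$.

\begin{definition}
For $Y\neq\emptyset$ let $\IoU_Y(A)=|A\cap Y|/|A\cup Y|$. A ground truth is a partition of $V$ into nonempty classes $Y_1,\dots,Y_C$. For a labeling $\sigma$ we set
\[
J_c(\sigma)=\IoU_{Y_c}\big(\sigma^{-1}(c)\big),\qquad \mIoU(\sigma)=\frac1C\sum_{c=1}^C J_c(\sigma).
\]
\end{definition}

\begin{definition}
An encoding is the choice, for each pixel $i$, of a lattice order $\leq_i$ on the labels. This order may depend on the pixel and on the ground truth, and need not be total or distributive. Its least and greatest labels, $\bot_i$ and $\top_i$, are called extreme. A function $f$ of the labeling is submodular for the encoding if
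\[
f(\sigma\wedge\tau)+f(\sigma\vee\tau)\leq f(\sigma)+f(\tau)\qquad\text{for all }\sigma,\tau,
\]
where $\wedge$ and $\vee$ are taken pixel by pixel. Its distance to submodularity is
\[
\dist(f)=\inf_{g\text{ submodular}}\ \max_\sigma|f(\sigma)-g(\sigma)|.
\]
For set functions we use the inclusion order, which gives the usual submodularity.
\end{definition}

With two labels, choosing an encoding amounts to replacing a set $A$ by a symmetric difference $A\triangle S$. A function with values in $[0,1]$ or $[-1,0]$ always has $\dist(f)\leq1/2$, because constants are submodular.

\begin{definition}
A soft prediction $p$ gives to each pixel $i$ a probability vector $(p_{i1},\dots,p_{iC})$. Its errors are $e_{ic}=1-p_{ic}$ for $i\in Y_c$ and $e_{ic}=p_{ic}$ for $i\notin Y_c$. With $\Delta_c(M)=|M|/|M\cup Y_c|$, the Lov\'asz-Softmax loss \cite{LS} is
\[
\LS(p)=\frac1C\sum_{c=1}^C\ell_c(p),\qquad \ell_c(p)=\int_0^1\Delta_c\big(\{i:e_{ic}>\theta\}\big)\,d\theta .
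\]
\end{definition}

\begin{definition}
A coupling of $p$ is a random labeling $\sigma$ with $\Pr(\sigma_i=c)=p_{ic}$ for all $i$ and $c$. The convex closure of the mean IoU loss is
\[
\CL(p)=\min_{\sigma\text{ coupling of }p}\E\big[1-\mIoU(\sigma)\big].
\]
It is the largest convex function of $p$ that equals $1-\mIoU$ on the labelings.
\end{definition}

\section{The context of these results}

Submodularity matters for learning because the Lov\'asz extension of a submodular function is its convex closure and is easy to compute \cite{Lovasz}. Kerdoncuff and Emonet \cite{KE} showed that neither $\IoU_Y$ nor $-\IoU_Y$ is submodular in general. Berman, Blaschko, Rannen Triki and Yu \cite{reply} answered that the loss is to be read as a function of the mispredictions. That function is $\Delta_c$, and it is submodular \cite[Proposition 11]{YB}. Hence each $\ell_c$ is convex. Since $\ell_c$ equals $1-J_c$ on the labelings, Jensen's inequality gives
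\begin{equation}\label{jensen}
\E[1-J_c(\sigma)]\geq\ell_c(p)\quad\text{for every coupling $\sigma$ of $p$},\qquad\text{and so}\quad \CL\geq\LS .
\end{equation}

This exchange settles the qualitative question for one class. Semantic segmentation, however, is scored by the mean over the classes. Theorem~\ref{one} makes the result of \cite{KE} exact. Theorem~\ref{main}, our main result, extends it to the mean IoU in a form that no encoding can repair. Theorems~\ref{gap} and~\ref{hard} measure what is lost for convex extensions. To our knowledge these four statements are new.

Changes of encoding were studied for symmetric differences in \cite{Nakashima} and for permutations of the labels in \cite{Schlesinger}. The uniform distance to submodularity was studied in \cite{CDK}. The work closest to Theorems~\ref{gap} and~\ref{hard} is on submodular cost allocation. For monotone costs, Svitkina and Tardos \cite{ST} reduce set cover to that problem, and we borrow the idea of such a reduction. Chekuri and Ene \cite{CE} relax the problem by a sum of Lov\'asz extensions and show that the integrality gap is $\Theta(\log m)$. Mizutani \cite{Mizutani} bounds this gap by $C/2$. These results compare two minima, whereas we compare two functions at every point and must preserve all the marginals, as the rounding of Kleinberg and Tardos \cite{KT} does. The negative results of \cite{FFN,Zhang} concern a different question, statistical consistency when the ground truth is random.

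\section{Proof of the distance to submodularity of the IoU}

\begin{theorem}\label{one}
Let $k=|Y|$ with $0<k<m$, and let $n=m-k$ and $\rho=k/m$. Then
\[
\dist(\IoU_Y)=\frac12\max_{b\in\{0,\dots,n\}}\frac{b(n-b)}{m(k+b)},\qquad\qquad \dist(-\IoU_Y)=\frac{1-\rho}4 .
\]
The first quantity is within $1/(2m)$ of $\frac12(1-\sqrt\rho)^2$.
\end{theorem}

Both distances are positive as soon as $n\geq2$, which is the result of \cite{KE}. For small objects they tend to $1/2$ and $1/4$.

Write $a=|A\cap Y|$, $b=|A\setminus Y|$ and $v(b)=k/(k+b)$, so that $\IoU_Y(A)=\frac ak v(b)$. The chord of the convex function $v$ on $[0,n]$ is $1-b/m$, and
\begin{equation}\label{chord}
1-\frac bm-v(b)=\frac{b(n-b)}{m(k+b)} .
\end{equation}
Let $\delta$ be the maximum of \eqref{chord} over the integers $0\leq b\leq n$.

Let $g$ be submodular and within $d$ of $\IoU_Y$. Let $G(b)$ be the average of $g(Y\cup B)$ over the sets $B\subseteq V\setminus Y$ of size $b$. Averaging the inequality
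\[
g(Y\cup B\cup\{x,y\})+g(Y\cup B)\leq g(Y\cup B\cup\{x\})+g(Y\cup B\cup\{y\})
\]
over $B$ of a given size and distinct $x,y\notin Y\cup B$ shows that $G$ is concave. Therefore
\[
v(b)+d\geq G(b)\geq\Big(1-\frac bn\Big)G(0)+\frac bnG(n)\geq1-\frac bm-d,
\]
and $d\geq\delta/2$. Conversely, $\frac ak(1-\frac bm)$ is submodular, because $a$ is modular and $ab$ is a sum of products of two indicators. It exceeds $\IoU_Y$ by an amount in $[0,\delta]$, so subtracting $\delta/2$ from it attains the bound. Over the reals, \eqref{chord} has its maximum $(1-\sqrt\rho)^2$ at $k+b=\sqrt{km}$. To the right of this point its slope lies in $[-1/m,0]$, so rounding $b$ up loses at most $1/m$.

Now let $g$ be submodular and within $d$ of $-\IoU_Y$. The inequality $g(V)+g(\emptyset)\leq g(Y)+g(V\setminus Y)$ gives $-\rho-2d\leq-1+2d$, that is $d\geq(1-\rho)/4$. Conversely, take
\[
g(A)=-\frac{1+\rho}2\Big(\frac ak-\frac12\Big)-\frac{v(b)}2 .
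\]
This is a modular function plus a concave function of $b$, so it is submodular. Since $v(b)\in[\rho,1]$,
\[
|g(A)+\IoU_Y(A)|=\Big|\frac ak-\frac12\Big|\cdot\Big|v(b)-\frac{1+\rho}2\Big|\leq\frac{1-\rho}4 .
\]
Thus \emph{both distances have the stated values}.

\section{Proof of the non-submodularity of the mean IoU}

\begin{theorem}\label{main}
Let $C\geq3$. For every ground truth and every encoding:
\begin{enumerate}
\item[(a)] neither $\mIoU$ nor $-\mIoU$ is submodular;
\item[(b)] if $r\geq1$ is an integer with $|Y_1|\geq r^4\,|V\setminus Y_1|$, then both $\dist(\mIoU)$ and $\dist(-\mIoU)$ are at least
\[
\frac12-\frac3{2C}-\frac2r .
\]
\end{enumerate}
\end{theorem}

The condition $C\geq3$ is necessary. With two classes, both have the same set of mispredictions, so $-\mIoU$ is submodular when the true label is placed at the bottom of each pixel. The bound in (b) tends to the largest possible value $1/2$ as $C$ and $r$ grow.

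\paragraph{Proof of (a).}
Suppose that $\mIoU$ or $-\mIoU$ is submodular. Fix a class $a$ and a pixel $i\in Y_a$. We will show that every label is extreme for $\leq_i$.

Take any class $b\neq a$ and a pixel $j\in Y_b$. Give the label $x$ to $i$, the label $y$ to $j$, and the label $a$ to all other pixels. Then $J_c=0$ for $c\notin\{a,b\}$, and
\[
J_a=\frac{|Y_a|-1+[x=a]}{m-1+[y=a]},\qquad J_b=\frac{[y=b]}{|Y_b|+[x=b]} .
\]
So $F(x,y)=J_a+J_b=C\cdot\mIoU$ is the sum of a function of $x$, a function of $y$, and
\[
\kappa_a[x=a][y=a]+\kappa_b[x=b][y=b],\qquad \kappa_a=\frac1m-\frac1{m-1}<0,\quad \kappa_b=\frac1{|Y_b|+1}-\frac1{|Y_b|}<0 .
\]
For $x<_ix'$ and $y<_jy'$, the labelings $(x,y')$ and $(x',y)$ have meet $(x,y)$ and join $(x',y')$. By assumption, the quantities
\begin{align*}
R&=F(x',y')+F(x,y)-F(x,y')-F(x',y)\\
&=\sum_{c\in\{a,b\}}\kappa_c\,\big([x'=c]-[x=c]\big)\big([y'=c]-[y=c]\big)
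\end{align*}
are therefore all nonpositive or all nonnegative.

Let $c\in\{a,b\}$. For $\leq_j$, the label $c$ is comparable with at least two other labels: with all $C-1$ of them if it is extreme, and with $\bot_j$ and $\top_j$ otherwise. One of these labels, say $z$, lies outside $\{a,b\}$. Take $\{y,y'\}=\{c,z\}$, so that only the term of $c$ remains in $R$. If $c$ were not extreme for $\leq_i$, the choices $(x,x')=(\bot_i,c)$ and $(x,x')=(c,\top_i)$ would give nonzero values of $R$ with opposite signs. Hence $a$ and $b$ are both extreme for $\leq_i$.

As $b$ was arbitrary, all $C\geq3$ labels are extreme for $\leq_i$, which is impossible. Thus \emph{neither $\mIoU$ nor $-\mIoU$ is submodular in any encoding}.

\paragraph{Proof of (b).}
We use the following form of the classical rearrangement inequality of Lorentz \cite{Lorentz}.

\begin{property}\label{sort}
Let $\sigma^1,\dots,\sigma^r$ be labelings whose values at each pixel $i$ lie in a chain of $\leq_i$. Let $\tau^1,\dots,\tau^r$ be obtained by sorting these values increasingly at each pixel. Then $\sum_tg(\tau^t)\leq\sum_tg(\sigma^t)$ for every submodular $g$.
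\end{property}

Indeed, replacing two consecutive labelings by their meet and their join does not increase the sum. On a chain this operation is a compare-and-exchange, so the fixed sequence of comparisons of bubble sort sorts all the pixels at once.

Let $N=|V\setminus Y_1|$. Split the labels $2,\dots,C$ into blocks $B_1,\dots,B_r$, possibly empty, each of size at most $(C-1)/r+1$. Let $s(c)$ be the index of the block of $c$. By the pigeonhole principle, there are indices $\alpha,\beta$ such that at least $|Y_1|/r^2\geq r^2N$ pixels $i\in Y_1$ satisfy
\[
\bot_i\in B_\alpha\cup\{1\},\qquad \top_i\in B_\beta\cup\{1\}.
\]
Among these pixels choose disjoint groups $Z_{c,t}$ of size $r|Y_c|$, for $2\leq c\leq C$ and $1\leq t\leq r$. Their union $Z$ has $r^2N\leq|Y_1|/r^2$ pixels.

We consider lists of $r$ labelings that all agree with the ground truth outside $Z$. Call such a list
\begin{itemize}
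\item \emph{sparse} if, at each pixel $i\in Z_{c,t}$, every labeling except possibly number $s(c)$ takes an extreme label;
\item \emph{dense} if, at each pixel $i\in Z_{c,t}$, labeling number $t$ takes the label $c$.
\end{itemize}
In a sparse list, labeling number $s$ uses on $Z$ only labels from $B_s\cup B_\alpha\cup B_\beta\cup\{1\}$. Every other class has $J_c=1$, and $J_1\geq1-1/r^2$. The average of $C\cdot\mIoU$ over the list is therefore at least
\[
C-\frac1{r^2}-\frac{C-1}r-2\Big(\frac{C-1}r+1\Big)\geq C-2-\frac{3C}r .
\]
In a dense list, every labeling gives at least $r|Y_c|$ false positives to every class $c\geq2$. Then $J_c\leq1/(r+1)$ and $C\cdot\mIoU\leq1+C/r$. So the average of $\mIoU$ over any sparse list exceeds its average over any dense list by at least
\[
\gamma=1-\frac3C-\frac4r .
\]

It remains to pass from one kind of list to the other by sorting. At a pixel $i\in Z_{c,t}$, put $c$ in position $x$, and fill the other positions with $y-1$ copies of $\bot_i$ and $r-y$ copies of $\top_i$. These values lie in the chain $\bot_i\leq_ic\leq_i\top_i$. After sorting, position $y$ holds $c$ and all other positions hold extreme labels. This is also true when $c$ is itself extreme.

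The choice $(x,y)=(t,s(c))$ gives a dense list whose sorted list is sparse. Sorting thus raises the average of $\mIoU$ by at least $\gamma$. By Property~\ref{sort} it does not raise the average of a submodular function, so $2\dist(\mIoU)\geq\gamma$. The choice $(x,y)=(s(c),t)$ gives a sparse list whose sorted list is dense, and in the same way $2\dist(-\mIoU)\geq\gamma$. Thus \emph{both distances are at least $\gamma/2$}.

\section{Proof of the gap of the Lov\'asz-Softmax loss}

The Lov\'asz-Softmax loss avoids Theorem~\ref{main} by extending each class separately. We now find how much this loses. For $1/C\leq\lambda\leq1$, let $\Phi_C(\lambda)$ be the supremum of $\CL(p)$ over all $m$, all ground truths with $C$ classes, and all $p$ with $\LS(p)\leq\lambda$.

\begin{theorem}\label{gap}
\leavevmode
\begin{enumerate}
\item[(a)] If $C=2$ then $\LS=\CL$. If $C\geq3$ then $\LS\neq\CL$ for every ground truth.
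\item[(b)] If $\LS(p)\leq1/C$ then $\CL(p)\leq3\,\LS(p)$. For $1/C\leq\lambda\leq1$,
\[
1-\frac1{C\lambda}-\frac1C\ \leq\ \Phi_C(\lambda)\ \leq\ 1-\frac1{C\lambda}+\frac4C .
\]
\item[(c)] Over all $m$, all ground truths with $C$ classes and all $p$ with $\LS(p)>0$,
\[
\frac{C+1}4\leq\sup\frac{\CL}{\LS}\leq\frac{(C+4)^2}{4C},\qquad
1-\frac2{\sqrt C}-\frac1C\leq\sup\,(\CL-\LS)\leq1-\frac2{\sqrt C}+\frac4C .
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof of (a).}
If $C=2$ then $e_{i1}=e_{i2}$. Draw $\theta$ uniformly in $[0,1]$ and mislabel exactly the pixels with $e_{i1}>\theta$. This coupling has expected loss $\LS(p)$, so $\LS=\CL$ by \eqref{jensen}.

If $C\geq3$, take $i\in Y_1$ and $j\in Y_2$. Let each of them have probability $1/2$ on the labels $1$ and $3$, and let all other pixels be correct with probability one. The couplings are parametrized by
\[
t=\Pr(\sigma_i=\sigma_j=1)=\Pr(\sigma_i=\sigma_j=3)\in[0,1/2].
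\]
We have
\[
J_1=\frac{|Y_1|-1+[\sigma_i=1]}{|Y_1|+[\sigma_j=1]},\qquad J_3=\frac{|Y_3|}{|Y_3|+[\sigma_i=3]+[\sigma_j=3]} .
\]
The coefficient of the product of the two indicators is negative in $J_1$ and positive in $J_3$. So $\E J_1$ is strictly decreasing in $t$ and $\E J_3$ is strictly increasing. As \eqref{jensen} holds for every $t$, it is strict for class $1$ when $t>0$ and for class $3$ when $t=0$. Hence $\CL(p)>\LS(p)$.

\paragraph{Upper bounds in (b).}
The main step is to serve several classes with one coupling, whatever their sizes.

\begin{property}\label{windows}
Let $T$ be a nonempty set of classes with $\Lambda=\sum_{c\in T}\ell_c(p)\leq1$. Then some coupling $\sigma$ of $p$ satisfies $\sum_{c\in T}\E[1-J_c(\sigma)]\leq3\Lambda$.
\end{property}

Put $h(s)=s/(1+s)$. A class $c$ with $\varphi|Y_c|$ false negatives and $s|Y_c|$ false positives has loss $(\varphi+s)/(1+s)$. Since $0\leq\varphi\leq1$,
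\begin{equation}\label{sandwich}
\max\big(\varphi,h(s)\big)\leq\frac{\varphi+s}{1+s}\leq\varphi+h(s).
\end{equation}
For $\theta\in[0,1]$ define
\[
\varphi_c(\theta)=\frac{|\{i\in Y_c:1-p_{ic}>\theta\}|}{|Y_c|},\qquad s_c(\theta)=\frac{|\{i\notin Y_c:p_{ic}>\theta\}|}{|Y_c|} .
\]
The left side of \eqref{sandwich} gives
\begin{equation}\label{budget}
\sum_{c\in T}\int_0^1\varphi_c\leq\Lambda,\qquad \sum_{c\in T}\int_0^1h(s_c)\leq\Lambda .
\end{equation}

Each $s_c$ is a nonincreasing step function, so its level sets $\{s_c>\mu\}$ and $\{s_c\geq\mu\}$ are initial intervals of $[0,1]$. Let $\mu\geq0$ be the smallest number for which the intervals $\{s_c>\mu\}$, $c\in T$, have total length at most $1$. The intervals $\{s_c\geq\mu\}$ then have total length at least $1$. This follows from minimality if $\mu>0$, and from $T\neq\emptyset$ if $\mu=0$. We can therefore choose numbers $w_c\geq0$ such that
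\begin{equation}\label{widths}
\sum_{c\in T}w_c=1,\qquad s_c\geq\mu\ \text{ on }(0,w_c),\qquad s_c\leq\mu\ \text{ on }(w_c,1).
\end{equation}

Cut $[0,1)$ into windows $[u_c,u_c+w_c)$, $c\in T$, and draw $U$ uniformly in $[0,1)$. For each pixel $i$ and each $c\in T$ with $i\notin Y_c$, \emph{reserve} the interval $[u_c,u_c+\min(p_{ic},w_c))$ for the label $c$. For a given pixel these intervals are disjoint, and no label receives more than its probability. Distribute the rest of $[0,1)$ among the labels, in any way, so that each label $c$ receives total length $p_{ic}$. Let $\sigma_i$ be the label whose part contains $U$. This defines a coupling of $p$.

Fix $c\in T$. If $U=u_c+\theta$ lies in the window of $c$, then exactly $|Y_c|s_c(\theta)$ false positives of $c$ come from reserved intervals. If $U$ lies outside this window, none do. The expected number of other false positives is
\[
\sum_{i\notin Y_c}\max(p_{ic}-w_c,0)=|Y_c|\int_{w_c}^1s_c ,
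\]
and the expected number of false negatives is $|Y_c|\int_0^1\varphi_c$. Using the right side of \eqref{sandwich} and $h(s+s')\leq h(s)+s'$, we obtain
\[
\sum_{c\in T}\E[1-J_c(\sigma)]\leq\sum_{c\in T}\int_0^1\varphi_c+\sum_{c\in T}\int_0^{w_c}h(s_c)+\sum_{c\in T}\int_{w_c}^1s_c .
\]
By \eqref{budget}, each of the first two sums is at most $\Lambda$. By \eqref{widths}, the second sum is also at least $h(\mu)$. Since $s\leq(1+\mu)h(s)$ for $s\leq\mu$, the third sum satisfies
\begin{align*}
\sum_{c\in T}\int_{w_c}^1s_c&\leq(1+\mu)\sum_{c\in T}\int_{w_c}^1h(s_c)\\
&\leq(1+\mu)\big(\Lambda-h(\mu)\big)\\
&=\Lambda-\mu(1-\Lambda)\ \leq\ \Lambda .
\end{align*}
This proves Property~\ref{windows}.

If $\LS(p)\leq1/C$, we take all the classes in $T$ and get $\CL(p)\leq3\,\LS(p)$. If $\LS(p)\leq\lambda$ with $1/C\leq\lambda\leq1$, we take the $\lfloor1/\lambda\rfloor$ classes with the smallest $\ell_c(p)$. Then $\Lambda\leq\lfloor1/\lambda\rfloor\lambda\leq1$. Each class outside $T$ has loss at most $1$, so
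\[
C\cdot\CL(p)\leq C-\lfloor1/\lambda\rfloor+3\leq C-\frac1\lambda+4 .
\]

\paragraph{Lower bound in (b).}
Let $H$ be an $r$-uniform hypergraph with at least one edge, on the vertex set $\{2,\dots,C\}$. Let $\tau(H)$ be the smallest size of a set of vertices meeting every edge. Given an integer $q\geq1$, we build a ground truth and a soft prediction $p^H$ as follows.
\begin{itemize}
\item Each class $c\geq2$ is a single pixel, which is correct with probability one.
\item For each edge $e$, the class $Y_1$ contains $rq$ \emph{uncertain} pixels, whose probability vector is uniform on $e$.
\item The other pixels of $Y_1$ are correct with probability one. Their number is chosen so that the uncertain pixels form a fraction $1/q$ of $Y_1$.
\end{itemize}

\begin{property}\label{hyper}
We have $C\cdot\LS(p^H)\leq\frac{C-1}r+\frac1q$ and $C\cdot\CL(p^H)\geq\frac q{q+1}\,\tau(H)$.
\end{property}

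Indeed $\ell_1=1/q$, and for $c\geq2$ all errors $e_{ic}$ are at most $1/r$, so $\ell_c\leq1/r$. In any outcome of a coupling, the $rq$ pixels of an edge $e$ receive labels from $e$, and one of these labels is used at least $q$ times. The classes with at least $q$ false positives therefore meet every edge, and each of them has loss at least $q/(q+1)$. This proves the property.

We apply it to the complete $r$-uniform hypergraph, the standard example of a gap for covering problems. For $1\leq r\leq C-1$ it has $\tau(H)=C-r$. As $q\to\infty$,
\begin{equation}\label{example}
\LS(p^H)\leq\frac{C-1}{Cr}+o(1),\qquad \CL(p^H)\geq1-\frac rC-o(1).
\end{equation}
Take $r=\lceil1/\lambda\rceil$. If $r=C$, the claimed lower bound is negative and there is nothing to prove. Otherwise $\LS(p^H)\leq\lambda$ for large $q$, and $\Phi_C(\lambda)\geq1-r/C\geq1-1/(C\lambda)-1/C$.

\paragraph{Proof of (c).}
Let $\lambda=\LS(p)$. If $\lambda\geq1/C$, part (b) gives
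\begin{align*}
\frac{\CL(p)}\lambda&\leq\frac1C\cdot\frac1\lambda\Big(C+4-\frac1\lambda\Big)\leq\frac{(C+4)^2}{4C},\\
\CL(p)-\lambda&\leq1+\frac4C-\Big(\frac1{C\lambda}+\lambda\Big)\leq1-\frac2{\sqrt C}+\frac4C .
\end{align*}
If $\lambda\leq1/C$, the ratio is at most $3$ and the difference is at most $2/C$. Both are below these bounds.

For the lower bound on the ratio, \eqref{example} with $r=\lfloor C/2\rfloor$ gives $r(C-r)/(C-1)\geq(C+1)/4$. For the difference, apply (b) with $\lambda=1/\sqrt C$. Thus \emph{the worst ratio is $C/4+O(1)$ and the worst difference is $1-2/\sqrt C+O(1/C)$}.

For example, with the $21$ classes of Pascal VOC, the values $r=4$ and $q=100$ in Property~\ref{hyper} give $\LS(p^H)<0.24$ and $\CL(p^H)>0.8$.

\section{Proof of the hardness of the convex closure}

One could hope to replace the Lov\'asz-Softmax loss by the closure itself, or by a good approximation of it. This is not possible in polynomial time unless $\mathrm P=\mathrm{NP}$.

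\begin{theorem}\label{hard}
Fix $0<\varepsilon<1/2$. Given $C$, a ground truth and a rational soft prediction $p$, it is NP-hard to distinguish $\CL(p)\leq\varepsilon$ from $\CL(p)\geq1-\varepsilon$.
\end{theorem}

We rely on the following theorem of Guruswami and Lee \cite{GL}. A set of vertices is independent if it contains no edge.

\begin{property}[\cite{GL}]\label{GL}
For all integers $Q,K\geq2$ and every $\eta>0$, it is NP-hard to distinguish the following two cases for a $QK$-uniform hypergraph.
\begin{itemize}
\item The vertices have a coloring with $K$ colors in which every edge contains at least $Q-1$ vertices of each color.
\item Every independent set contains at most a fraction $\eta$ of the vertices.
\end{itemize}
\end{property}

Fix an integer $q\geq3/\varepsilon$, and take $Q=K=q$ and $\eta=1/q$. Given a $q^2$-uniform hypergraph $H$ with at least one edge, name its vertices $2,\dots,C$, so that $C>q$. Build $p^H$ as in the previous section, with the same $q$. This takes polynomial time.

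In the second case, a set meeting every edge is the complement of an independent set, so $\tau(H)\geq(1-1/q)(C-1)$. Property~\ref{hyper} gives
\[
\CL(p^H)\geq\frac{q-1}{q+1}\cdot\frac{C-1}C\geq1-\frac3q\geq1-\varepsilon .
\]

In the first case, mark $q-1$ vertices of each color in each edge, which leaves $q$ unmarked vertices in that edge. We label the uncertain pixels as follows.
\begin{itemize}
\item With probability $1-1/q$, draw one color uniformly. Give each uncertain pixel a uniform marked vertex of this color in its edge.
\item With probability $1/q$, give each uncertain pixel a uniform unmarked vertex of its edge.
\end{itemize}
A marked vertex of the edge is received with probability $(1-\frac1q)\cdot\frac1q\cdot\frac1{q-1}=\frac1{q^2}$, and an unmarked one with probability $\frac1q\cdot\frac1q$. So this is a coupling of $p^H$. In the first branch, only class $1$ and the classes of the drawn color have a nonzero loss, and their expected number is $1+(C-1)/q$. In the second branch the mean loss is at most $1$. Therefore
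\[
\CL(p^H)\leq\frac1C\Big(1+\frac{C-1}q\Big)+\frac1q\leq\frac3q\leq\varepsilon .
\]
This proves the theorem. Thus \emph{the closure is NP-hard to approximate within any fixed additive error below $1/2$}. The constant function $1/2$ shows that this threshold is optimal.

\section{Explanation of the difference between two and three classes}

None of the above contradicts \cite{YB}, \cite{LS} or \cite{reply}. Proposition 11 of \cite{YB} is correct, and the objection raised to it in \cite{KE} confuses predictions with mispredictions, as \cite{reply} explains. The Lov\'asz-Softmax loss is convex in $p$ and exact on the labelings, and each of its terms is the convex closure of the loss of one class.

What fails is the passage from one class to the mean. Each $\ell_c$ is attained by a coupling that makes the errors of class $c$ occur together. With two classes, an error for one is an error for the other, so one coupling and one encoding serve both. With three classes, a pixel can be wrong in two ways that exclude each other, and the classes compete for the same probability. Property~\ref{windows} shows that this competition costs at most a factor $3$ while the terms $\ell_c$ sum to at most $1$. Beyond that point, the bounds of Theorem~\ref{gap}(b) show that the worst-case sum of the $J_c$ under the best coupling is only about $1/\LS(p)$.

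The size estimates in Theorem~\ref{gap} and the hardness in Theorem~\ref{hard} are worst-case statements about the loss function. They do not assess its performance in training. We have also not determined the lower-order terms in Theorems~\ref{main}(b) and~\ref{gap}(c).

\end{document}
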